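# Independent Subnetwork Training with Persistent Partitions: Tight Bounds on the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Subnetwork Training (IST) fits a large model by giving disjoint submodels to different clients. Shulgin and Richtárik showed that on quadratic problems it stalls in a neighborhood of the solution that no step size removes. Their method draws a new partition in every round. We keep the distribution of the permutation sketches and the cost of a round, but hold the partition for $\tau$ rounds while its blocks move between clients. We bound the resulting neighborhood from both sides in terms of $T=\gamma\tau$, where $\gamma$ is the step size. The analysis covers heterogeneous convex losses, stochastic gradients and every submodel size $q$. For quadratics with spectral decay $j^{-\alpha}$, $\alpha>1$, and evenly spread leverage, the worst-case neighborhood has exact order $q^{-1}(1+T)^{-(1-1/\alpha)}+q^{-\alpha}$, apart from the usual $O(\gamma)$ noise term. Holding the partition therefore lowers it from $q^{-1}$ to $q^{-\alpha}$.

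## 1 Introduction

When a model does not fit on one device, distributing the data is not enough, and the parameters must be distributed too. IST (Yuan et al., 2022) does both. The server splits the parameters into disjoint submodels, each client trains one of them on its own data, and the server merges the results.

### 1.1 The need for persistent partitions

A gradient computed at a submodel is a biased estimate of the full gradient. Shulgin and Richtárik (2024) isolated this effect on quadratics. Their main convergence result, Theorem 2, contains a term that survives as the step size tends to zero. Later analyses of submodel training also have such a term (Demidovich et al., 2025; Deng et al., 2025).

A submodel that lives for one step has no time to compensate for its missing coordinates. If it lives longer and the model is redundant, its remaining coordinates can take over their role. Implementations of IST do keep a partition for many steps and tune that interval (Menezes et al., 2025). We determine how much of the bias this removes.

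### 1.2 Summary of contributions

- A convergence bound in the metric of Shulgin and Richtárik whose irreducible term decreases with the lifetime of a partition (Theorem 1). It allows any submodel size, stochastic gradients and non-quadratic convex losses, with no uniform bound on heterogeneity.
- A matching lower bound on the submodel loss for each individual problem (Theorem 2). Up to the noise term, the bounds agree within absolute constants for quadratics and within logarithmic factors in general.
- A lower bound for the merged model (Theorem 3), and the exact worst-case order of its error under power-law spectra (Theorem 4). In particular, no analysis of the method with fresh partitions can reach our guarantee.

## 2 Formalism and setup

There are $n\ge2$ clients and $d=qn$ parameters. The problem is
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $f_i$ is the average of finitely many differentiable sample losses $f_i(\cdot\,;\xi)$. We assume that $f$ has a minimizer $x^\star$ and write $f^\star=f(x^\star)$ and $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$.

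**Definition 1** (Permutation sketch; Szlendak et al., 2022). Let $\mathbf P_S$ be the coordinate projector onto $S\subset[d]$, and let $\mathbf C_S=n\mathbf P_S$. The Perm-$q$ sketches are $\mathbf C_{S_1},\dots,\mathbf C_{S_n}$, where $\mathcal S=(S_1,\dots,S_n)$ is a uniformly random partition of $[d]$ into blocks of size $q$. We write $\mathbf C=\mathbf C_S$ for a uniformly random $q$-subset $S$.

> **Algorithm 1** (IST with period $\tau$). Fix $\gamma>0$ and $x^0$. For $k=0,1,\dots$:
> 1. If $\tau$ divides $k$, draw a fresh partition $\mathcal S^k$. Otherwise set $\mathcal S^k=\mathcal S^{k-1}$.
> 2. Assign the blocks to the clients by a fresh uniformly random permutation. Let $\mathbf C_i^k$ be the sketch of client $i$.
> 3. Client $i$ receives $w_i^k=\mathbf C_i^kx^k$, draws a sample $\xi_i^k$, and returns $w_i^k-\gamma\mathbf C_i^k\nabla f_i(w_i^k;\xi_i^k)$.
> 4. The server sets $x^{k+1}$ to the average of the returned vectors.

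With $\tau=1$ and exact gradients, this is the one-step IST recursion of Shulgin and Richtárik (2024). For every $\tau$, each round uses Perm-$q$ sketches and has the same memory, computation and communication cost. If all clients have the same data, step 2 can be skipped. A period is then one round of ordinary IST with $\tau$ local steps.

**Assumption 1.** Every sample loss $\varphi=f_i(\cdot\,;\xi)$ is convex. For some $\mathcal L>0$, all $x$, and all $h$ with at most $q$ nonzero entries,
$$\varphi(x+h)\le\varphi(x)+\langle\nabla\varphi(x),h\rangle+\frac{\mathcal L}{2n}\|h\|^2 .$$

**Assumption 2** (Matrix smoothness). For some $\mathbf L\succeq0$ and all $x,h$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_{\mathbf L}^2 .$$
When $f$ is quadratic, $\mathbf L$ always denotes its Hessian.

Heterogeneity and sampling noise enter only through the finite number
$$\sigma^2=\frac1n\sum_{i=1}^n\mathbb E_\xi\|\nabla f_i(x^\star;\xi)\|^2 .$$
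The average excess loss of the submodels is the convex, nonnegative function
$$F_{\mathcal S}(x)=\frac1n\sum_{a=1}^nf(\mathbf C_{S_a}x)-f^\star .$$
We measure the merged model and the submodels by
$$G_K=\frac1K\sum_{k<K}\mathbb E[f(x^k)-f^\star],\qquad \Phi_K=\frac1K\sum_{k<K}\mathbb E F_{\mathcal S^k}(x^k).$$
The sketches average to $\mathbf I$, so Jensen's inequality gives $G_K\le\Phi_K$. For a quadratic with $\mathbf L\succ0$, we have $2G_K=\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2_{\mathbf L^{-1}}$, which is the quantity bounded by Shulgin and Richtárik.

### 2.1 Issues with fresh partitions

Theorem 2 of Shulgin and Richtárik (2024) treats $f_i(x)=\frac12x^\top\mathbf L_ix-b_i^\top x$ with $n=d$. It uses fresh rescaled sketches $\tilde{\mathbf C}_i=\sqrt{n/[\mathbf L_i]_{\pi_i\pi_i}}\,e_{\pi_i}e_{\pi_i}^\top$, where $\pi$ is a random permutation, and the update $x^{k+1}=x^k-\frac\gamma n\sum_i\tilde{\mathbf C}_i\nabla f_i(\tilde{\mathbf C}_ix^k)$. For $\beta\in(0,\frac12)$ and $\gamma\le\frac{1-2\beta}{1+2\beta}$, it states that
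$$2G_K\le\frac{2(f(x^0)-\mathbb Ef(x^K))}{\gamma K}+\Big(\frac{2(1-\gamma)}\beta+\gamma\Big)\|h\|_{\mathbf L}^2+\gamma\sigma_0^2 .\tag{1}$$
Here $h=x^\star-x^\infty$, and $x^\infty$ and $\sigma_0^2$ are the mean and the $\mathbf L$-variance of $c=\frac1n\sum_i\tilde{\mathbf C}_ib_i$.

A finer analysis of that method cannot remove the term $\|h\|_{\mathbf L}^2$. The update is $x^{k+1}=(1-\gamma)x^k+\gamma c^k$ with independent copies $c^k$ of $c$, so
$$\mathbb E\|x^k-x^\star\|_{\mathbf L}^2=\|(1-\gamma)^k(x^0-x^\infty)-h\|_{\mathbf L}^2+\frac{\gamma\,(1-(1-\gamma)^{2k})}{2-\gamma}\,\sigma_0^2 .$$
We therefore study the two parameters that (1) fixes at one, namely $q$ and $\tau$.

### 2.2 Standing conventions

From now on, Assumptions 1 and 2 hold, $0<\gamma\le1/(4\mathcal L)$, and $K$ is a positive multiple of $\tau$. We set
$$T=\gamma\tau,\qquad J=\begin{cases}1&\text{if $f$ is quadratic},\\ 1+\log_2\tau&\text{otherwise.}\end{cases}$$
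Numerical constants are not optimized. Proofs are in Appendix B.

## 3 Results for an arbitrary period

For $s>0$, define the damped smoothness matrix and the sketch variance in its norm:
$$\mathbf M_s=\mathbf L(\mathbf I+s\mathbf L)^{-1},\qquad Q_s(u)=\mathbb E\|\mathbf Cu-u\|_{\mathbf M_s}^2 .$$
The associated penalized optimal value is
$$R_s=\inf_u\big\{f(u)-f^\star+\tfrac12Q_s(u)\big\}.$$
We measure the redundancy of the model by
$$N(s)=d\max_j\,[s\mathbf M_s]_{jj},\qquad \Gamma(s)=\int_0^s\frac{N(t)}t\,dt .$$
Thus $N(s)$ is $d$ times the largest ridge leverage score at regularization $1/s$ (Bach, 2013). When all scores are equal, it is the effective dimension $\operatorname{tr}(s\mathbf M_s)$.

**Theorem 1.** For every $s\in(0,T/(12J)]$ with $70\,\Gamma(s)\le q$, the iterates of Algorithm 1 satisfy
$$G_K\le\Phi_K\le\frac{2\|x^0-x^\star\|^2}{\gamma K}+5\gamma\sigma^2+152\,Q_s(x^\star),\qquad Q_s(x^\star)\le\frac{N(s)}{qs}\|x^\star\|^2 .\tag{2}$$
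If $f$ is quadratic, then $\Phi_K\ge R_T/3$ for every $K$. If in addition $70\,\Gamma(T)\le q$, then
$$\limsup_{K\to\infty}\Phi_K\le3648\,R_T+5\gamma\sigma^2 .$$

An admissible $s$ always exists, because $\Gamma(s)\to0$ as $s\to0$. The first two terms in (2) are those of ordinary SGD. The third replaces the bias term in (1), and it is nonincreasing in $s$. On quadratics, holding the partition acts as if each eigenvalue $\lambda$ in the sketch variance were replaced by $\lambda/(1+T\lambda)$.

**1. Fresh partitions.** If $\tau=1$ and $\gamma\to0$, then $\mathbf M_T\to\mathbf L$. The penalty $Q_T$ becomes the dropout penalty (Wager et al., 2013) for masks of fixed size. A small step size removes the noise and leaves this penalty in full.

**2. Low rank.** Suppose that the projector onto the range of $\mathbf L$ has diagonal entries at most $r/d$. Then $N(s)\le rs\|\mathbf L\|/(1+s\|\mathbf L\|)$ and $\Gamma(s)\le r\ln(1+s\|\mathbf L\|)$. For a long enough period, the last term in (2) is at most
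$$152\,\frac rq\,\|\mathbf L\|\,\|x^\star\|^2\,e^{-q/(70r)} .$$
This holds for arbitrarily heterogeneous clients.

### 3.1 The neighborhood as a Moreau envelope

Theorem 1 follows from a characterization that needs no condition on $q$. Define the expected Moreau envelope of the submodel loss and its infimum:
$$\Psi_s(u)=\mathbb E\min_z\Big\{F_{\mathcal S}(z)+\frac{\|z-u\|^2}{2s}\Big\},\qquad\Psi_s^\star=\inf_u\Psi_s(u).$$
Since $F_{\mathcal S}\ge0$, for every $a\ge1$ we have
$$\Psi_s\le\Psi_{s/a}\le a\Psi_s .\tag{3}$$

**Theorem 2.** For every $u\in\mathbb R^d$,
$$\tfrac14\Psi^\star_{JT}-\tfrac34\gamma\sigma^2\ \le\ \Phi_K\ \le\ \frac{2\|x^0-u\|^2}{\gamma K}+4\Psi_{T/(12J)}(u)+5\gamma\sigma^2 .$$
If $f$ is quadratic, then also $\Phi_K\ge\Psi_T^\star/3$.

By (3), the long-run submodel loss equals $\Psi_T^\star$ up to factors $O(J)$ and an additive $O(\gamma\sigma^2)$.

### 3.2 Computing the envelope

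**Proposition 1.** Let $s>0$.

(a) If $70\,\Gamma(s)\le q$, then $\Psi_s(u)\le f(u)-f^\star+38\,Q_s(u)$ for all $u$.

(b) If $f$ is quadratic, then $\Psi_s^\star\ge R_s$.

For (a), it is not enough that a random block contains a good submodel. That submodel must also be close enough to $\mathbf Cu$ to be reached in time $s$. Part (b) bounds how much any such short movement can achieve.

## 4 The remaining bias

### 4.1 Bias of the merged model

Averaging can cancel errors, so a lower bound on $\Phi_K$ does not by itself apply to the merged model. Let $m_K=\frac1K\sum_{k<K}\mathbb Ex^k$.

**Theorem 3.** Let $f$ be quadratic, $x^0=0$ and $\Delta=f(0)-f^\star>0$. Then, for every $K$,
$$G_K\ \ge\ f(m_K)-f^\star\ \ge\ \frac{(\Psi_T^\star)^2}{16\Delta}.$$

For shift-invariant Hessians, the same argument gives the order of the bias for every $x^\star$. It is the bias of ridge regression with a parameter that decreases in $T$.

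**Proposition 2.** Let $f$ be quadratic with a circulant Hessian $\mathbf L\succ0$, let $x^0=0$, and put $\rho=\operatorname{tr}(\mathbf M_T)/q$ and $B=\|\rho(\mathbf L+\rho\mathbf I)^{-1}x^\star\|_{\mathbf L}$.

(a) If $70\,\Gamma(T)\le q$, then $\limsup_K\|m_K-x^\star\|_{\mathbf L}\le3648\,B$.

(b) If $\operatorname{tr}\mathbf M_T\ge2\|\mathbf M_T\|$, then $\|m_K-x^\star\|_{\mathbf L}\ge B/16$ for every $K$.

### 4.2 Tight rates for power-law spectra

Fix $\alpha>1$ and put $\nu=2\alpha/(\alpha-1)$. Let $\mathcal F_\alpha$ be the class of problems with
$$\mathcal L=\nu,\qquad\|x^\star\|\le1,\qquad N(s)\le\nu\min\{s,s^{1/\alpha}\}\quad\text{for all }s>0 .$$
This class models eigenvalue decay $j^{-\alpha}$ with evenly spread leverage. Define
$$\varepsilon_q(T)=\frac1{q\,(1+T)^{1-1/\alpha}}+\frac1{q^\alpha}.$$

**Theorem 4.** Let $x^0=0$. There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following hold for all $n\ge2$, $q\ge1$, $\tau\ge1$ and $0<\gamma\le1/(4\nu)$.

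(a) Every problem in $\mathcal F_\alpha$ satisfies
$$G_K\le\frac2{\gamma K}+5\gamma\sigma^2+C_\alpha\,\varepsilon_q(T/J).$$

(b) Some quadratic problem in $\mathcal F_\alpha$ with $\sigma=0$ satisfies $G_K\ge c_\alpha\,\varepsilon_q(T)$ for every $K$.

For $\tau=1$, the worst-case neighborhood is at least of order $1/q$ at every admissible step size. Once $T\ge Jq^\alpha$, it is $O(q^{-\alpha})$ plus the noise term. The submodel size needed for accuracy $\epsilon$ thus falls from order $\epsilon^{-1}$ to order $\epsilon^{-1/\alpha}$. With $\gamma\asymp\min\{1,\epsilon/\sigma^2\}$, this takes $O_\alpha\big(J(\epsilon^{-1}+\sigma^2\epsilon^{-2})\big)$ rounds.

**Remark 1.** The Hessian used in (b) has constant diagonal, so the diagonal preconditioning behind (1) only multiplies the sketches by a scalar. Appendix B.6 shows that, with fresh partitions and large $q$, every such scalar leaves a worst-case error $\Omega(1/q)$ at the fixed point of the mean recursion.

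### 4.3 Comparison to previous works

**Theory of IST.** The bound (1) concerns quadratics, exact gradients and $q=\tau=1$. The extensions in the appendix of Shulgin and Richtárik (2024), to larger blocks and smooth losses, also resample in every round. The recent account of Shulgin (2026) describes the same irreducible neighborhood. Our results are consistent with these, since $\varepsilon_1(T)\asymp1$ for every $T$. The gain appears when submodels have many coordinates.

Liao and Kyrillidis (2022) analyze local steps for shallow ReLU networks in the lazy regime, and their neighborhood depends on the number of steps. They need every worker to hold all the data, and they use a positive smallest eigenvalue of the tangent kernel. We need neither condition, but our losses are convex.

**Masked training.** Demidovich et al. (2025) prove convergence for the sketched objective $\mathbb Ef(\mathbf Cx)$. For our sketches, zero shift and strongly convex $f$, their Theorem 1 bounds the excess loss of its minimizer by $\frac{n-1}2\|\mathbf L\|\|x^\star\|^2$. Deng et al. (2025) allow local steps with Bernoulli or rolling masks. The residual term in their strongly convex bounds does not decrease with the number of local steps.

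**Related ideas.** The two extremes of our range are known to be linked to ridge regression. Fresh masks give dropout regularization (Wager et al., 2013), and fully trained random feature subsets give least-squares ensembles (LeJeune et al., 2020). Approximation with a frozen random subset is studied by Bach (2013), and we use that kind of approximation only as a tool. Charles and Konečný (2021) describe local updates on quadratics by surrogate losses. Moving parameter blocks among workers is used in matrix factorization (Gemulla et al., 2011). Our contribution is the two-sided dependence of the IST neighborhood on the period.

## 5 Conclusions and Future Work

The neighborhood of IST depends on how long a partition lives, even when the distribution of the sketches in each round is fixed. We characterized this dependence and found its exact worst-case order on quadratics with power-law spectra.

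The improvement requires redundancy. For a diagonal Hessian, the mean iterates do not depend on $\tau$ at all. With heterogeneous data, Algorithm 1 communicates after every step, as does the method behind (1), so our results do not cover long local training on such data. Non-convex losses, partial participation and the necessity of the factor $J$ remain open.

## References

- F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.
- Y. Demidovich, G. Malinovsky, E. Shulgin and P. Richtárik. MAST: Model-agnostic sparsified training. ICLR, 2025. arXiv:2311.16086.
- Y. Deng, F. Qiao and M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.
- R. Gemulla, E. Nijkamp, P. Haas and Y. Sismanis. Large-scale matrix factorization with distributed stochastic gradient descent. KDD, 2011.
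- R. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richtárik. SGD: General analysis and improved rates. ICML, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. Constructive Approximation, 2019.
- D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. AISTATS, 2020.
- F. Liao and A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. TMLR, 2022.
- M. Menezes, B. Su, X. Feng, Y. Farhat, H. Shili and A. Kyrillidis. TwIST: Rigging the lottery in transformers with independent subnetwork training. arXiv:2511.03983, 2025.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- E. Shulgin. Understanding practical optimization in machine learning. arXiv:2610.35209, 2026.
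- E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. ICML, 2024. arXiv:2306.16484.
- R. Szlendak, A. Tyurin and P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. ICLR, 2022.
- S. Wager, S. Wang and P. Liang. Dropout training as adaptive regularization. NeurIPS, 2013.
- G. Wasilkowski and H. Woźniakowski. The power of standard information for multivariate approximation in the randomized setting. Mathematics of Computation, 2007.
- B. Yuan, C. Wolfe, C. Dun, Y. Tang, A. Kyrillidis and C. Jermaine. Distributed learning of fully connected neural networks using independent subnet training. VLDB, 2022.

## Appendix A Basic and auxiliary facts

**Sampling.** The indicator of a uniform $r$-subset of $D\ge2$ points has covariance $\frac{r(D-r)}{D(D-1)}(\mathbf I-\mathbf 1\mathbf 1^\top/D)$. Hence the diagonal $\chi$ of $\mathbf C-\mathbf I$ has mean zero and covariance
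$$\kappa\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}d\Big),\qquad\kappa=\frac{(n-1)d}{d-1}\in[n-1,n].$$
It follows that
$$Q_s(u)=\kappa\Big(\sum_j[\mathbf M_s]_{jj}u_j^2-\frac{\|u\|_{\mathbf M_s}^2}d\Big)=\kappa\sum_l\Big\|u_le_l-\frac ud\Big\|_{\mathbf M_s}^2 .\tag{4}$$
Given $j\in S$, the covariance of $\chi$ is still at most $\kappa\mathbf I$. It is zero for $q=1$. For $q\ge2$, apply the formula with $(r,D)=(q-1,d-1)$ and use $\frac{q-1}{d-2}\le\frac qd$, which holds because $d\ge2q$.

If a random vector $Z$ has covariance at most $\kappa\mathbf I$ and $Y$ is a scalar with mean zero, Cauchy–Schwarz gives
$$\|\mathbb E[YZ]\|^2\le\kappa\,\mathbb EY^2 .\tag{5}$$

**Two minimizations.** Diagonalizing $\mathbf L$ gives
$$\min_h\big\{\|w+h\|_{\mathbf L}^2+\|h\|^2/s\big\}=\|w\|_{\mathbf M_s}^2 .\tag{6}$$
The minimization defining $\Psi_s$ separates over blocks. Substituting $v=\mathbf C_{S_a}z$ in each block gives
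$$\Psi_s(u)=\mathbb E\min_{\operatorname{supp}v\subset S}\Big\{f(v)-f^\star+\frac{\|v-\mathbf Cu\|^2}{2ns}\Big\}.\tag{7}$$

**Leverage.** The function $N(s)$ is nondecreasing and tends to zero as $s\to0$. The ratio $N(s)/s$ is nonincreasing, so $\Gamma(s)\ge N(s)$. Also, $N(s)\ge\operatorname{tr}(s\mathbf M_s)\ge s\|\mathbf L\|/(1+s\|\mathbf L\|)$. Therefore
$$N(s)\le\tfrac15\quad\Longrightarrow\quad s\|\mathbf L\|\le\tfrac14\quad\Longrightarrow\quad\mathbf L\preceq\tfrac54\mathbf M_s .\tag{8}$$

## Appendix B Proofs

### B.1 One period

Fix a period with partition $\mathcal S$ and iterates $y_0,\dots,y_\tau$. Note that $y_0$ is independent of $\mathcal S$. Write
$$F=F_{\mathcal S},\qquad\phi_t=\mathbb EF(y_t),\qquad\phi=\frac1\tau\sum_{t<\tau}\phi_t,\qquad\bar y_t=\mathbb E[y_t\mid y_0,\mathcal S].$$
The first lemma is the usual expected-smoothness estimate (Gower et al., 2019), applied block by block.

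**Lemma 1.** If $z$ is determined by $\mathcal S$ and $y_0,\dots,y_t$, then
$$\mathbb E\|y_{t+1}-z\|^2\le\mathbb E\|y_t-z\|^2-\gamma\phi_t+2\gamma\,\mathbb EF(z)+2\gamma^2\sigma^2 .\tag{9}$$

*Proof.* Condition on $\mathcal S$ and the past. We have $y_{t+1}=y_t-\gamma g$, where
$$g=\sum_a\mathbf P_{S_a}\nabla\varphi_a(\mathbf C_{S_a}y_t)$$
and $\varphi_a$ is the sample loss used on block $a$. Each block goes to a uniformly random client, so $\mathbb Eg=\nabla F(y_t)$.

For a sample loss $\varphi$, put $D(w)=\varphi(w)-\varphi(x^\star)-\langle\nabla\varphi(x^\star),w-x^\star\rangle\ge0$. Apply Assumption 1 with $h=-(n/\mathcal L)\mathbf P_S\nabla D(w)$ and use $D(w+h)\ge0$. This gives
$$\|\mathbf P_S(\nabla\varphi(w)-\nabla\varphi(x^\star))\|^2\le\frac{2\mathcal L}nD(w).$$
The average of $D(w)$ over clients and samples is $f(w)-f^\star$. The blocks are orthogonal, so
$$\mathbb E\|g\|^2\le4\mathcal LF(y_t)+2\sigma^2 .\tag{10}$$
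Now expand $\|y_t-\gamma g-z\|^2$ and use the convexity of $F$, (10), and $4\gamma\mathcal L\le1$. ∎

**Lemma 2.** For $0\le t\le\tau$,
$$\mathbb E\|\bar y_t-y_0\|^2\le6JT(\phi+\gamma\sigma^2).$$
If $f$ is quadratic, the right side can be replaced by $4T\phi$.

*Proof.* First let $f$ be quadratic. Then $\nabla F$ is affine, so $\bar y_{t+1}=\bar y_t-\gamma\nabla F(\bar y_t)$. The Hessian of $F$ is $\sum_an\mathbf P_{S_a}\mathbf L\mathbf P_{S_a}\preceq\mathcal L\mathbf I$.

Take an eigendirection of this Hessian with eigenvalue $b$, and put $\beta=\gamma b\in[0,1]$. Let $\zeta$ be the corresponding coordinate of $y_0$ minus a minimizer of $F$. If $\beta=0$, this coordinate does not move. Otherwise its squared displacement is $(1-(1-\beta)^t)^2\zeta^2$. Its contribution to $\gamma\sum_{r<t}(F(\bar y_r)-\min F)$ is
$$\frac\beta2\sum_{r<t}(1-\beta)^{2r}\zeta^2=\frac{1-(1-\beta)^{2t}}{2(2-\beta)}\,\zeta^2\ge\frac14\big(1-(1-\beta)^t\big)^2\zeta^2 .$$
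Sum over directions, and use $\min F\ge0$ and $\mathbb EF(\bar y_r)\le\phi_r$. This gives the bound $4T\phi$.

For general $f$, we compare with earlier iterates, as in Shamir and Zhang (2013). Summing (9) with $z=y_r$ gives
$$\mathbb E\|y_{r'}-y_r\|^2\le2\gamma(r'-r)(\phi_r+\gamma\sigma^2),\qquad r<r'\le\tau .\tag{11}$$
Let $t\ge1$ and $p=\lfloor\log_2t\rfloor$. Put $I_0=\{0\}$ and $I_l=\{2^{l-1},\dots,2^l-1\}$ for $1\le l\le p$. These are disjoint subsets of $\{0,\dots,\tau-1\}$.

Choose $r_l\in I_l$ minimizing $\phi_r$, and set $r_{p+1}=t$. Then $0<r_{l+1}-r_l\le3|I_l|$. Cauchy–Schwarz and (11) give
$$\mathbb E\|y_t-y_0\|^2\le(p+1)\sum_{l=0}^p6\gamma|I_l|(\phi_{r_l}+\gamma\sigma^2)\le6JT(\phi+\gamma\sigma^2).$$
Jensen's inequality passes this bound to $\bar y_t$. ∎

### B.2 Proof of Theorem 2

**Upper bound.** Put $s=T/(12J)$, and let $z=z(\mathcal S)$ attain the minimum defining $\Psi_s(u)$. We have
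$$\|y_0-z\|^2-\|y_\tau-z\|^2=\|y_0-u\|^2-\|y_\tau-u\|^2+2\langle y_\tau-y_0,z-u\rangle .$$
Since $z$ depends only on $\mathcal S$, we may replace $y_\tau$ by $\bar y_\tau$ in the expectation of the last term. Young's inequality and Lemma 2 give
$$2\,\mathbb E\langle\bar y_\tau-y_0,z-u\rangle\le\frac T2(\phi+\gamma\sigma^2)+12J\,\mathbb E\|z-u\|^2 .$$
Moreover, $2T\,\mathbb EF(z)+12J\,\mathbb E\|z-u\|^2=2T\Psi_s(u)$. Summing (9) over the period therefore yields
$$\frac T2\phi\le\mathbb E\|y_0-u\|^2-\mathbb E\|y_\tau-u\|^2+2T\Psi_s(u)+\frac52T\gamma\sigma^2 .$$
Divide by $T/2$ and average over the $K/\tau$ periods. The distances telescope, which proves the upper bound.

**Lower bound.** Since $y_0$ is independent of $\mathcal S$, for every $t<\tau$,
$$\Psi^\star_{JT}\le\mathbb E\Psi_{JT}(y_0)\le\mathbb E\Big[F(\bar y_t)+\frac{\|\bar y_t-y_0\|^2}{2JT}\Big].$$
Average over $t$, and apply Jensen's inequality and Lemma 2. This gives $\Psi^\star_{JT}\le4\phi+3\gamma\sigma^2$ in general and $\Psi_T^\star\le3\phi$ for quadratics. Averaging over periods completes the proof. ∎

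### B.3 Proof of Proposition 1

**Part (a).** We construct a feasible $v$ in (7). If $N(s)\le1/5$, take $v=\mathbf Cu$. Assumption 2 and (8) give $\Psi_s(u)\le f(u)-f^\star+\frac58Q_s(u)$.

Now let $N(s)>1/5$. We correct the sampling error in stages with fresh samples. This idea comes from multilevel Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019).

*Step 1: levels.* Put $s_l=2^{-l}s$, and let $m\ge1$ be the first index with $N(s_m)\le1/5$. Set
$$\mathbf A_l=\mathbf M_{s_l},\quad\mathbf H_l=s_l\mathbf M_{s_l}\quad(0\le l<m),\qquad\mathbf A_m=\mathbf L,\quad\mathbf H_m=0 .$$
For $0\le l\le m$, these matrices satisfy
$$0\preceq\mathbf H_l\preceq\mathbf I,\qquad\mathbf H_l^2\preceq s_l\mathbf A_l,\qquad(\mathbf I-\mathbf H_l)\mathbf L(\mathbf I-\mathbf H_l)\preceq\mathbf A_l .\tag{12}$$
Define batch sizes
$$q_l=\lfloor2^{-l-2}q\rfloor+\lceil4N(s_l)\rceil\quad(1\le l<m),\qquad q_m=\lfloor2^{-m-2}q\rfloor+1 .$$
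For $1\le l\le m$, using (8) when $l=m$, we have
$$q_l\ge2^{-l-2}q,\qquad s_{l-1}\,d\max_j[\mathbf A_l]_{jj}\le q_l/2 .\tag{13}$$

For $1\le l<m$ we have $N(s_l)>1/5$, so $\lceil4N(s_l)\rceil\le8N(s_l)$. Monotonicity of $N$ gives $N(s_l)\ln2\le\int_{s_l}^{2s_l}N(t)\,dt/t$. Also $1<5\Gamma(s)$. Hence
$$\sum_{l=1}^mq_l\le\frac q4+\frac8{\ln2}\Gamma(s)+1\le\frac q4+17\,\Gamma(s)\le\frac q2 .$$
Put $q_0=q-\sum_{l\ge1}q_l\ge q/2$.

*Step 2: coupling.* Draw $q$ independent uniform indices from $[d]$ and split them into batches of sizes $q_0,\dots,q_m$. Let $\mathbf X_l=\frac d{q_l}\sum_je_je_j^\top$, where the sum runs over batch $l$ with multiplicity. For fixed $c$ and $\mathbf A\succeq0$,
$$\mathbb E\mathbf X_lc=c,\qquad\mathbb E\|\mathbf X_lc-c\|_{\mathbf A}^2=\frac d{q_l}\Big(\sum_j\mathbf A_{jj}c_j^2-\frac{\|c\|_{\mathbf A}^2}d\Big).\tag{14}$$
Complete the set of drawn indices uniformly at random to a $q$-set $S$, in the spirit of Hoeffding (1963). By symmetry, $S$ is uniform, and given $S$ each drawn index is uniform on $S$. Thus $\mathbb E[\mathbf X_0\mid S]=\mathbf C$.

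*Step 3: corrections.* Starting from $c_0=u$, define
$$r_l=c_l-\mathbf X_lc_l,\qquad c_{l+1}=\mathbf H_lr_l,\qquad a_l=\mathbb E\|r_l\|_{\mathbf A_l}^2 .$$
The vectors $r_l$ are martingale differences with respect to the batches. By (12)–(14), for $1\le l\le m$,
$$\mathbb E\|c_l\|^2\le s_{l-1}a_{l-1},\qquad a_l\le a_{l-1}/2 .$$
Consequently $a_l\le2^{-l}a_0$, and
$$\mathbb E\|r_l\|^2\le\frac d{q_l}\mathbb E\|c_l\|^2\le n2^{l+2}\cdot4^{1-l}sa_0=16\cdot2^{-l}nsa_0\qquad(l\ge1).$$
Comparing (14) with (4) gives $a_0=\frac d{q_0\kappa}Q_s(u)\le4Q_s(u)$.

The vector $\tilde v=\sum_{l=0}^m\mathbf X_lc_l$ is supported on $S$. Since $c_{m+1}=0$,
$$\tilde v-u=-\sum_{l=0}^m(\mathbf I-\mathbf H_l)r_l,\qquad\tilde v-\mathbf X_0u=\mathbf H_0r_0-\sum_{l=1}^m(\mathbf I-\mathbf H_l)r_l .$$
Thus $\mathbb E\tilde v=u$. Orthogonality of martingale differences and (12) give
$$\mathbb E\|\tilde v-u\|_{\mathbf L}^2\le2a_0,\qquad\mathbb E\|\tilde v-\mathbf X_0u\|^2\le sa_0+16nsa_0\le17nsa_0 .$$

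*Step 4: conditioning.* Take $v=\mathbb E[\tilde v\mid S]$. It is supported on $S$, has mean $u$, and satisfies $v-\mathbf Cu=\mathbb E[\tilde v-\mathbf X_0u\mid S]$. By (7), Assumption 2 and Jensen's inequality,
$$\Psi_s(u)\le f(u)-f^\star+a_0+\tfrac{17}2a_0\le f(u)-f^\star+38\,Q_s(u).$$

**Part (b).** Fix $u'$, and let $v=v(S)$ attain the minimum in (7) at $u'$. Put $u=\mathbb Ev$ and $\delta=v-\mathbf Cu$. Then $\delta$ is supported on $S$ and has mean zero.

Since $\mathbb E[\mathbf C\delta]=n\,\mathbb E\delta=0$, we have $\mathbb E\|v-\mathbf Cu'\|^2\ge\mathbb E\|\delta\|^2$. As $f$ is quadratic,
$$\Psi_s(u')\ge f(u)-f^\star+\frac12\Big(\mathbb E\|v-u\|_{\mathbf L}^2+\frac{\mathbb E\|\delta\|^2}{ns}\Big).\tag{15}$$

Let $w_l=u_le_l-u/d$ and $h_l=\mathbb E[\chi_l\delta]$. The covariance formula for $\chi$ gives $\mathbb E[\chi_l(v-u)]=\kappa w_l+h_l$. Applying (5) to each coordinate of $\mathbf L^{1/2}(v-u)$ gives
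$$\mathbb E\|v-u\|_{\mathbf L}^2\ge\frac1\kappa\sum_l\|\kappa w_l+h_l\|_{\mathbf L}^2 .$$

The coordinate $\delta_j$ vanishes outside the event $j\in S$, which has probability $1/n$. Its conditional mean on that event is therefore zero. Applying (5) conditionally gives
$$\sum_l(h_l)_j^2=\frac1{n^2}\big\|\mathbb E[\delta_j\chi\mid j\in S]\big\|^2\le\frac\kappa{n^2}\mathbb E[\delta_j^2\mid j\in S]=\frac\kappa n\,\mathbb E\delta_j^2 .$$
Sum this over $j$. By (6) and (4), the bracket in (15) is at least
$$\frac1\kappa\sum_l\Big(\|\kappa w_l+h_l\|_{\mathbf L}^2+\frac{\|h_l\|^2}s\Big)\ge\kappa\sum_l\|w_l\|_{\mathbf M_s}^2=Q_s(u).$$
Hence $\Psi_s(u')\ge R_s$. ∎

### B.4 Proof of Theorem 1

Take $u=x^\star$ in Theorem 2. By (3) and Proposition 1(a),
$$\Psi_{T/(12J)}(x^\star)\le\Psi_s(x^\star)\le38\,Q_s(x^\star).$$
The bound on $Q_s$ follows from (4) and $\kappa\le n$. This proves (2).

For quadratics, Theorem 2 and Proposition 1(b) give $\Phi_K\ge R_T/3$. If $70\,\Gamma(T)\le q$, then Proposition 1(a) gives $\Psi_T^\star\le76R_T$. Let $K\to\infty$ in Theorem 2, take the infimum over $u$, and use (3):
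$$\limsup_K\Phi_K\le48\,\Psi_T^\star+5\gamma\sigma^2\le3648\,R_T+5\gamma\sigma^2 .\qquad∎$$

### B.5 Proofs of Theorem 3 and Proposition 2

**Theorem 3.** Let $\tilde x^k$ be the conditional mean of $x^k$ given all partitions, and write $F_k=F_{\mathcal S^k}$. Since $\nabla F_k$ is affine,
$$\tilde x^{k+1}=\tilde x^k-\gamma\nabla F_k(\tilde x^k),\qquad\tilde x^0=0 .$$
This is Algorithm 1 when every client holds $f$ and uses exact gradients. That problem satisfies Assumption 1 with $\sigma=0$. Let $\tilde\Phi_K$ be its average submodel loss.

The sketches average to $\mathbf I$, so
$$\langle\nabla F_k(x),x\rangle=\frac1n\sum_a\langle\mathbf L(\mathbf C_{S_a}x-x^\star),\mathbf C_{S_a}x\rangle=2F_k(x)+\langle\mathbf L(x-x^\star),x^\star\rangle .$$
Expand $\|\tilde x^{k+1}\|^2$, sum over $k<K$, and take expectations:
$$\langle\mathbf L(x^\star-m_K),x^\star\rangle=2\tilde\Phi_K-\frac\gamma{2K}\sum_{k<K}\mathbb E\|\nabla F_k(\tilde x^k)\|^2+\frac{\mathbb E\|\tilde x^K\|^2}{2\gamma K}.\tag{16}$$
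By (10) and Theorem 2, the right side is at least $\frac32\tilde\Phi_K\ge\frac12\Psi_T^\star$. By Cauchy–Schwarz, the left side is at most $2\sqrt{(f(m_K)-f^\star)\Delta}$. Finally, $G_K\ge f(m_K)-f^\star$ by convexity. ∎

**Proposition 2.** Functions of a circulant matrix have constant diagonal. Since $\frac1{2q}\le\frac\kappa d\le\frac1q$, formula (4) gives
$$\frac{\operatorname{tr}\mathbf M_T-\|\mathbf M_T\|}{2q}\|u\|^2\le Q_T(u)\le\rho\|u\|^2 .\tag{17}$$
If $x^\star$ is a unit eigenvector with eigenvalue $\lambda$, then (6) gives, for every $\eta>0$,
$$\min_u\Big\{f(u)-f^\star+\frac\eta2\|u\|^2\Big\}=\frac{\lambda\eta}{2(\lambda+\eta)} .\tag{18}$$

For fixed $\mathbf L$, the recursion for $\tilde x^k$ is linear in $x^\star$. Thus $x^\star-m_K=\mathbf B_Kx^\star$ for some matrix $\mathbf B_K$. Cyclic shifts and the reflection of the coordinates preserve both $\mathbf L$ and the law of the partitions, so they commute with $\mathbf B_K$. Hence $\mathbf B_K$ is a symmetric circulant, and the real Fourier basis diagonalizes both $\mathbf L$ and $\mathbf B_K$.

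Take $x^\star$ to be one basis vector, with respective eigenvalues $\lambda$ and $\beta_K$. The left side of (16) is then $\lambda\beta_K$, so $\lambda\beta_K\ge\Psi_T^\star/2\ge R_T/2\ge0$.

Under the hypothesis of (b), we have $Q_T(u)\ge\rho\|u\|^2/4$. Then (18) gives $\beta_K\ge\rho/(16(\lambda+\rho))$.

For (a), the Hessians of the $F_k$ lie between $n\lambda_{\min}(\mathbf L)\mathbf I$ and $\mathcal L\mathbf I$. Each step therefore applies one of finitely many affine contractions, and $\tilde x^k$ is uniformly bounded. By (16), Theorem 1, (17) and (18),
$$\limsup_K\lambda\beta_K\le2\cdot3648\,R_T\le3648\,\frac{\lambda\rho}{\lambda+\rho}.$$
Expanding a general $x^\star$ in the Fourier basis proves both claims. ∎

### B.6 Proofs of Theorem 4 and Remark 1

**Upper bound.** On $\mathcal F_\alpha$ we have $\Gamma(s)\le\nu\alpha s^{1/\alpha}$. We may therefore apply (2) with
$$s=\min\Big\{\frac T{12J},\ \Big(\frac q{70\nu\alpha}\Big)^\alpha\Big\}.$$
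For either value of the minimum,
$$\frac{N(s)}{qs}\le\frac\nu q\min\{1,s^{-(1-1/\alpha)}\}=O_\alpha\big(\varepsilon_q(T/J)\big).$$

**Lower bound.** Let every client hold $f(x)=\frac12\|x-x^\star\|_{\mathbf L}^2$, where $\mathbf L$ is the real symmetric circulant with eigenvalues
$$\lambda_k=(1+\min\{k,d-k\})^{-\alpha},\qquad0\le k<d .$$
Then $1\le\operatorname{tr}\mathbf L\le2\sum_{j\ge1}j^{-\alpha}\le\nu$. Each $q\times q$ principal submatrix has trace at most $\nu/n$, so Assumption 1 holds with $\mathcal L=\nu$. Moreover, $N(s)=\operatorname{tr}(s\mathbf M_s)\le\nu s$, and
$$N(s)\le2\int_0^\infty\min\{1,st^{-\alpha}\}\,dt=\nu s^{1/\alpha}.$$
The problem thus belongs to $\mathcal F_\alpha$ for every unit vector $x^\star$, and it has $\sigma=0$.

*Case $T\le q^\alpha$.* Put $r=\lceil T^{1/\alpha}\rceil\in[1,q]$ and $\theta=r^{1-\alpha}/q\in[q^{-\alpha},1]$. Since $r\le2(1+T)^{1/\alpha}$, we have $\varepsilon_q(T)\le(2^{\alpha-1}+1)\theta$. As $r\le d/2$,
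$$\operatorname{tr}\mathbf M_T-\|\mathbf M_T\|\ge\sum_{k=1}^r\frac1{(1+k)^\alpha+T}\ge\frac{r^{1-\alpha}}{2^\alpha+1}.$$
By (17), $Q_T(u)\ge2^{-\alpha-2}\theta\|u\|^2$.

Since $\lceil\theta^{-1/\alpha}\rceil\le q$, the number $\lambda=\lceil\theta^{-1/\alpha}\rceil^{-\alpha}\in[2^{-\alpha}\theta,\theta]$ is an eigenvalue. Let $x^\star$ be a corresponding unit eigenvector. Proposition 1(b) and (18) give $\Psi_T^\star\ge2^{-\alpha-4}\theta$, while $\Delta\le\theta/2$. Theorem 3 yields $G_K\ge2^{-2\alpha-11}\theta$.

*Case $T>q^\alpha$.* Here $\varepsilon_q(T)\le2q^{-\alpha}$. There are $2q$ orthonormal eigenvectors $\psi_1,\dots,\psi_{2q}$ with eigenvalues at least $(q+1)^{-\alpha}$.

Let $\boldsymbol\Pi_S$ be the orthogonal projector onto the range of $\mathbf L^{1/2}\mathbf P_S$. Its rank is at most $q$, so $\sum_j\|(\mathbf I-\boldsymbol\Pi_S)\psi_j\|^2\ge q$ for every $S$. Some $j$ therefore satisfies $\mathbb E\|(\mathbf I-\boldsymbol\Pi_S)\psi_j\|^2\ge1/2$.

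Take $x^\star=\psi_j$, with eigenvalue $\lambda$. Dropping the distance term in (7) gives
$$\Psi_T^\star\ge\frac\lambda2\,\mathbb E\|(\mathbf I-\boldsymbol\Pi_S)\psi_j\|^2\ge\frac\lambda4 .$$
Since $\Delta=\lambda/2$, Theorem 3 yields $G_K\ge\lambda/128\ge(q+1)^{-\alpha}/128$. ∎

**Remark 1.** For the same Hessian, the covariance formula in Appendix A gives
$$\mathbb E[\mathbf C\mathbf L\mathbf C]=a\mathbf L+\rho_0\mathbf I,\qquad a=1-\frac\kappa d\in[0,1],\qquad\rho_0=\frac\kappa d\operatorname{tr}\mathbf L\in\Big[\frac1{2q},\frac\nu q\Big].$$
Use the update of Section 2.1 with fresh sketches $\tilde{\mathbf C}_i=\mathbf C_{S_i}/\eta$, for any $\eta>0$. The unique fixed point of the mean recursion is $\eta(a\mathbf L+\rho_0\mathbf I)^{-1}\mathbf Lx^\star$.

If $\eta\ge2(1+\nu)$, take $x^\star$ to be the top unit eigenvector. It is multiplied by at least $2$, so the excess loss is at least $1/2$.

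Otherwise, a unit eigenvector with eigenvalue $\lambda\le\rho_0/(4(1+\nu))$ is multiplied by at most $1/2$, so its excess loss is at least $\lambda/8$. The spectrum contains $j^{-\alpha}$ for all $j\le q$. For $q$ large enough in terms of $\alpha$, it therefore contains such a $\lambda$ of order $1/q$. ∎
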